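# Controller Memory and the Limits of Stealthy Sensor Attacks on Single-Input Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khazraei and Pajic construct stealthy sensor attacks on nonlinear systems without access to the control input, assuming that the controller forgets its initial state exponentially fast. We study how far this assumption can be relaxed. We consider single-input plants with Gaussian noise, and public deterministic controllers that are linear in their own state. The attacker sees the plant state exactly and may replace every measurement, but cannot read the input and has missed some early data. Its goal is to keep the state in an unsafe set from some time on.

We obtain an exact criterion for input affine plants with noiseless state sensors, a geometrically ergodic closed loop, and unstable dynamics with constant input gain on the unsafe set. A stable controller never secures the system. A controller of spectral radius one secures it if and only if the ratio $r$ of the mean squared input gain in normal operation to the squared gain on the unsafe set exceeds one. The best false alarm probability at time $n$ is then $n^{-m(\sqrt r-1)^2/2+o(1)}$, where $m$ is the sum of the squared multiplicities of the unit-circle poles. For spectral radius above one, the supremum of the gain replaces its mean, and the decay is exponential. We also give a sufficient condition for noisy sensors, under which a proportional-integral controller exposes every such attack.

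## I. Introduction

An unstable linear time-invariant (LTI) plant can be driven to infinity by false sensor data that barely change the detector's residuals [2]. Such an attack needs no knowledge of the controller. Limits on attacks against arbitrary detectors have also been obtained for LTI systems, using Kullback–Leibler (KL) divergence rates [3].

Khazraei and Pajic [1] treat nonlinear plants and require stealthiness uniformly in time. Their first attacker knows the plant state and the control input. Their second has to reconstruct the input, and for this [1, Theorem 3] assumes that the controller is incrementally exponentially stable. The assumption excludes every controller with integral action. It is removed in [1, Section V-C] for a constant input matrix, a model which that paper also proposes for input gains with a very small Lipschitz constant. Whether the assumption is needed in general is left open.

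Controller stability has appeared in other security questions. An unstable linear controller reveals replay attacks [4], and incremental stability plays a similar role for replay in nonlinear systems [5]. These results concern one attack strategy. The closest work is by Umsonst and Sandberg [6]. They show that an eavesdropper on an LTI loop can estimate the controller state with vanishing error exactly when the controller has spectral radius at most one. Nonlinear controller confidentiality is studied in [7]. By the criterion of [6], an integrator keeps no secret. We show that it can nevertheless prevent stealthy attacks, because the *rate* at which the attacker learns matters.

Dynamic watermarking [4], [8] obtains detection by adding secret noise to the input, whereas our controllers and detectors are deterministic. Recent work on Lie groups [9] characterizes when a given spoofing signal transfers between trajectories. Our lower bounds cover all causal randomized attacks in the model below. We know of no earlier bound of this kind that derives from the controller's own dynamics.

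### A. Paper Contribution and Organization

The attacker learns the controller state through the response of the real plant. Its false data must reveal that state as quickly as a healthy plant would. If the real plant responds less strongly in the unsafe set, the attacker eventually has to display information that it does not have.

First, we turn this observation into detectors for input affine plants with state sensors and a geometrically ergodic closed loop (Theorem 1).

Second, we construct matching attacks when the plant is unstable on the unsafe set (Theorem 2). If the gain is constant there, this gives the exact thresholds, including the equality cases, and the exact exponent at spectral radius one (Corollary 1).

Finally, we give a sufficient condition for noisy sensors (Theorem 3). It yields a secure system that meets every hypothesis of [1, Theorem 3] except that its controller contains an integrator.

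The proofs adapt risk-sensitive filtering [10], log-determinant bounds for least squares [11], and Gaussian data splitting [12]. The attacker's task is a sequential relative of sample amplification [13].

Section II collects preliminaries. Sections III and IV give the model and the objectives. Section V contains the main results, Section VI two case studies, and Section VII concluding remarks.

*Notation.* We write $z_0:z_t$ for $z_0,\dots,z_t$, $\mathcal N$ for a Gaussian law, and $\preceq$ for the semidefinite order. The constants $C,c>0$ and $\beta\in(0,1)$ may change between occurrences.

## II. Preliminaries

A system is globally incrementally exponentially stable (GIES) if any two trajectories with the same input are, at time $t$, within $C\beta^t$ times their initial distance.

For any event $F$, the data-processing inequality gives
$$KL(\mathbf Q\|\mathbf P)\ge \mathbf Q(F)\log\frac1{\mathbf P(F)}-\log2. \tag{1}$$

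Let $\mathbf R_w\succ0$ and $\gamma=g^T\mathbf R_w^{-1}g>0$. A vector $Y\sim\mathcal N(gu,\mathbf R_w)$ decomposes as
$$Y=g\eta/\sqrt\gamma+w^\perp,\qquad \eta=\gamma^{-1/2}g^T\mathbf R_w^{-1}Y. \tag{2}$$
Here $\eta\sim\mathcal N(\sqrt\gamma\,u,1)$ and $w^\perp\sim\mathcal N(0,\mathbf R_w-gg^T/\gamma)$ are independent.

A Markov chain $\mathbf X_t$ with stationary law $\pi$ is *$V$-uniformly ergodic*, for a finite function $V\ge1$ with $\pi(V)<\infty$, if
$$\sup_{|F|\le V}|\mathbb E_\xi F(\mathbf X_t)-\pi(F)|\le CV(\xi)\beta^t \tag{3}$$
for every initial state $\xi$ [14].

**Lemma 1** ([15]). Start such a chain from $\pi$. If changing the $k$-th argument of $K(\mathbf X_0,\dots,\mathbf X_n)$ changes its value by at most $c_k$, then
$$\mathbb P(|K-\mathbb EK|>s)\le2\exp\Big(-cs^2\big/\textstyle\sum_kc_k^2\Big),$$
where $c$ depends only on the chain.

Next, let $(A_c,C_c)$ be observable, with $A_c\in\mathbb R^{d\times d}$ of spectral radius $\rho$ and $C_c$ a row vector. Define
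$$\phi_t=(C_cA_c^t)^T,\qquad G_t=\sum_{k<t}\phi_k\phi_k^T,\qquad q_t=\phi_t^TG_t^{-1}\phi_t\quad(t\ge d).$$
Let $m=\sum_jm_j^2$, where the $m_j$ are the algebraic multiplicities of the distinct eigenvalues of $A_c$ on the unit circle. The next two lemmas are proved in the Appendix.

**Lemma 2.**

(a) For $t\ge N\ge d$, we have $\phi_t\phi_t^T\preceq q_N\sum_{k=t-N}^{t-1}\phi_k\phi_k^T$. The sequence $q_t$ is nonincreasing, and its limit $q_\infty$ is positive if $\rho>1$.

(b) For $b>0$, the nonnegative numbers $q_t-\phi_t^T(bI+G_t)^{-1}\phi_t$ have a finite sum.

(c) If $\rho\le1$, then $q_t=O(1/t)$, and both $\log\det G_n$ and $\sum_{d\le t<n}q_t$ equal $m\log n+O(1)$.

(d) Let $\rho\le1$, $t_0\ge d$, $t_j=2^jt_0$, and $L_t=\sum_{t_j\le t}t_j^{-1/4}G_{t_j}$. With constants independent of $t_0$,
$$\phi_k^TL_t^{-1}\phi_k\le C\big(mt^{-3/4}+t_0^{1/4}\beta^k\big),\qquad t_0\le k\le t.$$

**Lemma 3.** Let $\theta\sim\mathcal N(0,I)$ be independent of $\mathcal G_0$. Suppose that $\mathcal G_{t+1}$ is generated by $\mathcal G_t$, an observation
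$$\eta_t=\sqrt{\gamma_t}\,\phi_t^T\theta+\nu_t,$$
and further data that are conditionally independent of $\theta$ given these. Here $\nu_t\sim\mathcal N(0,1)$ is independent of $(\theta,\mathcal G_t)$. Let $\gamma_t\ge0$, $a_t$ and $\bar u_t$ be $\mathcal G_t$-measurable. Put
$$S_0=I,\qquad S_{t+1}=S_t+(\gamma_t+a_t)\phi_t\phi_t^T,\qquad \ell_t=\phi_t^TS_t^{-1}\phi_t.$$
Assume $1+a_t\ell_t>0$, and define
$$M_n=\prod_{t<n}(1+a_t\ell_t)^{1/2}\exp\Big(-\frac{a_t}2(\phi_t^T\theta-\bar u_t)^2\Big).$$

(a) If all $a_t\ge0$, then $\mathbb EM_n\le1$.

(b) For either sign of $a_t$, we have $\mathbb EM_n=1$ if $\bar u_t=\phi_t^T\hat\theta_t$, where
$$\hat\theta_0=0,\qquad\hat\theta_{t+1}=\hat\theta_t+\sqrt{\gamma_t}\,S_{t+1}^{-1}\phi_t\big(\eta_t-\sqrt{\gamma_t}\,\phi_t^T\hat\theta_t\big). \tag{4}$$

The last lemma is a form of Gaussian data splitting [12].

**Lemma 4.** Let $Z\sim\mathcal N(J\theta,J)$ with $J\succ\zeta\zeta^T$, and let $\nu\sim\mathcal N(0,1)$ be independent of $Z$. Put
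$$\eta=\zeta^TJ^{-1}Z+(1-\zeta^TJ^{-1}\zeta)^{1/2}\nu,\qquad J'=J-\zeta\zeta^T.$$
Then $\eta\sim\mathcal N(\zeta^T\theta,1)$ and $Z-\zeta\eta\sim\mathcal N(J'\theta,J')$, and the two are independent.

*Proof.* The variables are jointly Gaussian, with $\operatorname{Var}\eta=1$ and $\operatorname{Cov}(Z,\eta)=\zeta$. The stated means and covariances follow. ∎

## III. System and Attack Model

*1) Plant.* The plant has a scalar input and satisfies
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t.$$
The noises are independent, white, centered and Gaussian, with covariances $\mathbf R_w\succ0$ and $\mathbf R_v\succeq0$. The loop starts from a deterministic state at time $-T$. Wherever $f(x,u)=f_0(x)+g(x)u$, the squared input gain relative to the noise is
$$\gamma(x)=g(x)^T\mathbf R_w^{-1}g(x).$$

*2) Control unit.* The controller receives $z_t$, which equals $y_t$ in normal operation, and computes
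$$X_t=A_cX_{t-1}+b_c(z_t),\qquad u_t=C_cX_t+k_c(z_t).$$
The pair $(A_c,C_c)$ is observable, and $b_c,k_c$ may be nonlinear. With $\theta=X_0$,
$$u_t=\phi_t^T\theta+u_t^0,\qquad t\ge0, \tag{5}$$
where $u_t^0$ is a known function of $z_0:z_t$.

*3) Attack model.* The attacker knows the model and starts observing at time $0$. For $t\ge1$, it chooses $z_t$ as any function of $x_0:x_t$, $y_0:y_t$ and a private random seed. It may eavesdrop for as long as it likes before changing anything. It cannot read $u_t$ or $X_t$. This strengthens attack model II of [1] by giving the attacker exact state knowledge.

**Assumption 1.** Given $(x_0,y_0)$, the vector $\theta$ has a density.

This uncertainty comes from the measurements the attacker missed. For instance, let $b_c(z)=B_cz$, with $(A_c,B_c)$ controllable and $A_c$ invertible. If $y_t=x_t$ or $\mathbf R_v\succ0$, then $T>d$ suffices.

The exact results concern the following class.

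**Assumption 2.** We have $y_t=x_t$ and $f(x,u)=f_0(x)+g(x)u$ everywhere. The function $\gamma$ is continuous, with $\gamma_{\min}=\inf\gamma>0$ and $\gamma_{\max}=\sup\gamma<\infty$. The attack-free chain $(x_t,X_t)$ is $V$-uniformly ergodic for some $V\ge1+|u|$.

Under Assumption 2, $\bar\gamma$ denotes the stationary mean of $\gamma(x_t)$.

*4) Intrusion detector.* A detector $D_n$ maps $z_{-T}:z_n$ to $\{0,1\}$. In particular, it can compute $\theta$. Write $\mathbf P$ for the attack-free law and $\mathbf Q$ for the law under attack. Set $p_n^{FA}=\mathbf P(D_n=1)$ and $p_n^{TD}=\mathbf Q(D_n=1)$.

## IV. Formalizing Security and Attack Objectives

As in [1], an attack is *$\epsilon$-stealthy* if $p_n^{TD}-p_n^{FA}\le\epsilon$ for every $n$ and every detector. Fix a measurable unsafe set $\Omega$. The attacker seeks the event
$$\mathcal E=\{x_t\in\Omega\text{ for all sufficiently large }t\}.$$

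**Definition 1.** The system is *secure* if there is one sequence of detectors with $p_n^{FA}\to0$ such that, for every attack,
$$\mathbf Q(\mathcal E\cap\{D_n=0\})\to0.$$
Its *detection exponent* is the supremum of the $\kappa$ for which this is possible with $p_n^{FA}=O(n^{-\kappa})$.

In a secure system, every $\epsilon$-stealthy attack has $\mathbf Q(\mathcal E)\le\epsilon$. By (1), a finite exponent $\kappa$ also forces the KL divergence of the data up to time $n$ to be at least $(\kappa\,\mathbf Q(\mathcal E)-o(1))\log n$.

**Remark 1.** The formal objective in [1] is one large deviation, although the attacks there are designed to make the deviation permanent. Our lower bounds concern permanent displacement. They make no claim about isolated excursions.

## V. Security Analysis of Nonlinear Systems

### A. A Prediction Bound for All Attacks

On $\mathcal E$, no predictor that uses only the received data can predict the input better than the gain on $\Omega$ allows.

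**Lemma 5.** Let Assumption 1 hold. Suppose that $f$ is affine in $u$ on $\Omega$, with $\gamma\le\gamma_\Omega$ there for some $\gamma_\Omega>0$. Let $\bar u_t$ and the uniformly bounded weights $\omega_t\ge0$ be functions of $z_0:z_t$, and put
$$\Psi_n=\sum_{t<n}\omega_t(\phi_t^T\theta-\bar u_t)^2.$$
For every attack, every $\delta>0$ and every sequence $K_n\to\infty$,
$$\mathbf Q\Big(\mathcal E\cap\Big\{\Psi_n<\frac{1-\delta}{\gamma_\Omega}\sum_{d\le t<n}\omega_tq_t-K_n\Big\}\Big)\to0.$$

*Proof.* It suffices to fix $t_0\ge d$ and replace $\mathcal E$ by the event that $x_t\in\Omega$ for all $t\ge t_0$. From time $t_0$ on, set $f=0$ outside $\Omega$. This changes nothing on that event, and makes the plant affine with $\gamma\le\gamma_\Omega$ everywhere.

Let $\mathcal G_t$ be the attacker's information, including its seed. By Assumption 1 and Bayes' rule, $\theta$ has a density given $\mathcal G_{t_0}$. Their joint law is therefore absolutely continuous with respect to the law in which $\theta\sim\mathcal N(0,I)$ is independent of $\mathcal G_{t_0}$. By (5), the future depends only on $\theta$, $\mathcal G_{t_0}$ and fresh noise. Absolute continuity preserves convergence of probabilities to zero, so we may work under the latter law.

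By (2), Lemma 3(a) applies from time $t_0$, with $\gamma_t=\gamma(x_t)$ and $a_t=s\omega_t$, $s>0$. Let $\bar\omega$ bound the weights and put $\gamma'=\gamma_\Omega+s\bar\omega$. Then $S_t\preceq I+\gamma'G_t$, so
$$\ell_t\ge q'_t/\gamma',\qquad q_t'=\phi_t^T(I/\gamma'+G_t)^{-1}\phi_t\le q_d.$$
For small enough $s$, this gives $\log(1+s\omega_t\ell_t)\ge(1-\delta)s\omega_tq_t'/\gamma_\Omega$.

By Markov's inequality, $M_n\le e^{sK_n/4}$ with probability tending to one. In that case
$$\Psi_n\ge\frac{1-\delta}{\gamma_\Omega}\sum_{t_0\le t<n}\omega_tq'_t-\frac{K_n}2.$$
By Lemma 2(b), replacing $q_t'$ by $q_t$ and $t_0$ by $d$ changes the sum by $O(1)$. ∎

### B. Detection in Nonlinear, Input Affine Systems

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\gamma\le\gamma_\Omega$ on $\Omega$, with $\gamma_\Omega>0$.

(a) If $\rho=1$ and $r=\bar\gamma/\gamma_\Omega>1$, the system is secure, with detection exponent at least
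$$\kappa_0=\frac m2(\sqrt r-1)^2.$$

(b) If $\rho>1$ and $\gamma_\Omega<\gamma_{\max}$, the system is secure with $p_n^{FA}\le e^{-cn}$.

*Proof.* Let $\xi=(x_0,\theta)$, and let $\mathbf P_\xi$ be the attack-free law started from $\xi$. Let $\mathbf P'$ be the attack-free law in which $x_0$ keeps its distribution and $\theta\sim\mathcal N(0,I)$ is independent of it.

We will find events $\mathcal A_n$, determined by $\theta$ and $z_0:z_n$, and numbers $\delta_n$ with two properties:

- $\mathbf P_\xi(\mathcal A_n)/\delta_n\to0$ in $\mathbf P'$-probability;
- $\mathbf Q(\mathcal E\setminus\mathcal A_n)\to0$ for every attack.

This is enough. Let $D_n=1$ when $\mathcal A_n$ occurs and $\mathbf P_\xi(\mathcal A_n)\le\delta_n$. Then $p_n^{FA}\le\delta_n$. By Assumption 1, the true law of $\xi$ is absolutely continuous with respect to its law under $\mathbf P'$. Hence the condition on $\xi$ holds with probability tending to one.

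The detector sets $\gamma_t=\gamma(z_t)$ and
$$\eta_t=\gamma_t^{-1/2}g(z_t)^T\mathbf R_w^{-1}\big(z_{t+1}-f_0(z_t)-g(z_t)u_t^0\big).$$
It runs (4) with $a_t=-s\omega_t$, and forms $\Psi_n$ with $\bar u_t=\phi_t^T\hat\theta_t$. This predictor uses only $z_0:z_t$. Thus Lemma 5 applies under attack, while Lemma 3(b) applies under $\mathbf P'$.

(a) Take $s=1-r^{-1/2}$ and $\omega_t=\gamma_t\mathbf 1\{t\ge t_*\}$. Since $S_t\succeq(1-s)\gamma_{\min}G_t$, we have $\ell_t\le C/t$ for all data. Choose $t_*\ge d$ so that $s\omega_t\ell_t\le1/2$. By the matrix determinant lemma and Lemma 2(c),
$$\begin{aligned}-\sum_{t<n}\log(1-s\omega_t\ell_t)&=\frac s{1-s}\sum_{t<n}\log\big(1+(1-s)\omega_t\ell_t\big)+O(1)\\&\le\frac s{1-s}\log\det S_n+O(1)\\&\le\frac{sm}{1-s}\log n+O(1),\end{aligned}$$
with deterministic bounds on the error terms. Lemma 3(b) now gives
$$\mathbb E'e^{s\Psi_n/2}\le Cn^{sm/(2(1-s))}.$$
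Since $sr-s/(1-s)=(\sqrt r-1)^2$, Markov's inequality yields, for $\delta>0$,
$$\mathbf P'\big(\Psi_n\ge(r-\delta)m\log n\big)\le Cn^{-\kappa_0+m\delta/2}. \tag{6}$$

The attacker might instead report states of unusually low gain. Let $\mathcal B_n$ be the event that $\sum_{k<t}\gamma_k<(\bar\gamma-\delta')t$ for some $t\in[n^{\delta'},n]$. Discard a small initial fraction of each sum, pass to the stationary chain by (3), and apply Lemma 1. This gives
$$\mathbf P_\xi(\mathcal B_n)\le CV(\xi)e^{-cn^{\delta'}}.$$

Outside $\mathcal B_n$, summation by parts with the nonincreasing weights $q_{\max(t,\lceil n^{\delta'}\rceil)}$ gives
$$\sum_{d\le t<n}\omega_tq_t\ge(\bar\gamma-\delta')(1-\delta')m\log n-O(1).$$
Choose $\delta'$ small and apply Lemma 5 with tolerance $\delta'$ and $K_n=\sqrt{\log n}$. Together with (6), this establishes both properties for
$$\mathcal A_n=\mathcal B_n\cup\{\Psi_n\ge(r-\delta)m\log n\},\qquad\delta_n=n^{-\kappa_0+m\delta}.$$
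Since $\delta$ is arbitrary, (a) follows.

(b) Choose $\gamma_*\in(\gamma_\Omega,\gamma_{\max})$. By Lemma 2(a), there are $N\ge d$ and $\tau',\tau$ with
$$q_N/\gamma_*<\tau'<\tau<q_\infty/\gamma_\Omega.$$
Let $\omega_t=1$ if $t\ge N$ and $\gamma_k>\gamma_*$ for all $t-N\le k<t$. Otherwise let $\omega_t=0$. Put $W_n=\sum_{t<n}\omega_t$.

The set $\{\gamma>\gamma_*\}$ is open and nonempty, and $\mathbf R_w\succ0$. So the stationary probability $p$ of $\omega_t=1$ is positive. As in (a),
$$\mathbf P_\xi(W_n<pn/2)\le CV(\xi)e^{-cn}.$$

If $s<\gamma_{\min}$ and $\omega_t=1$, Lemma 2(a) gives $\ell_t\le q_N/(\gamma_*-s)$. For small $s$ we therefore have $-\log(1-s\omega_t\ell_t)\le s\tau'\omega_t$. Lemma 3(b) gives $\mathbb E'e^{s(\Psi_n-\tau'W_n)/2}\le1$, and hence
$$\mathbf P'(W_n\ge pn/2,\ \Psi_n\ge\tau W_n)\le e^{-s(\tau-\tau')pn/4}.$$

Take $\mathcal A_n=\{W_n<pn/2\}\cup\{\Psi_n\ge\tau W_n\}$. The first property holds with $\delta_n=e^{-cn}$ for small $c$. The second follows from Lemma 5 with $K_n=\sqrt n$, since $q_t\ge q_\infty$. ∎

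### C. Matching Attacks

We now require the plant to be unstable on the unsafe set.

**Assumption 3.** For a nonzero seminorm $|\cdot|_*$ and constants $\alpha>0$, $\lambda>1$, we have $\Omega=\{|x|_*\ge\alpha\}$, and $|f_0(x)|_*\ge\lambda|x|_*$ on $\Omega$.

For large $\alpha$, this covers any bounded perturbation $f_0$ of a linear map with an eigenvalue outside the closed unit disc. One takes $|x|_*$ to be the modulus of the pairing of $x$ with a corresponding left eigenvector.

**Theorem 2.** Let Assumptions 2 and 3 hold, let $\gamma\ge\gamma_\Omega>0$ on $\Omega$, and let $\epsilon>0$.

(a) Suppose that $\rho<1$, or that $\rho=1$ and $\gamma_\Omega\ge\bar\gamma$. Then some $\epsilon$-stealthy attack has $\mathbf Q(\mathcal E)\ge1-\epsilon$.

(b) Suppose that $\rho=1$ and $r=\bar\gamma/\gamma_\Omega>1$. Then some attack has $\mathbf Q(\mathcal E)\ge1-\epsilon$ and satisfies $\limsup_np_n^{TD}\le\epsilon$ for all detectors with $p_n^{FA}=O(n^{-\kappa})$, $\kappa>\kappa_0$.

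(c) If $\gamma_\Omega=\gamma_{\max}$, the system is not secure, whatever the value of $\rho$.

*Proof.* We prove (a) and (b) together.

*Step 1: The attack.* By (2) and (5), observing $x_{t+1}$ gives the attacker a sample $o_t$ of $\phi_t^T\theta$. Given $\theta$ and the past, its error is $\mathcal N(0,1/\gamma(x_t))$. If $x_t\in\Omega$, adding noise turns it into a sample $\tilde o_t$ with error variance exactly $1/\gamma_\Omega$.

Fix a large $t_0$, and put $t_j=2^jt_0$, $N=\lfloor\sqrt{t_0}\rfloor$ and $t'=t_0+N$. Let $\gamma_*=\gamma_\Omega$ in case (a), and $\gamma_*=\bar\gamma$ in case (b).

The attacker sends true data up to time $t_0$. It keeps a reserve $(Z,J)$, initially zero, in which $Z$ is meant to have law $\mathcal N(J\theta,J)$. For $t\ge t_0$, it produces $z_{t+1}$ as follows.

1. *Borrow.* If $t=t_j$, put $J^{(j)}=t_j^{-1/4}G_{t_j}$ and $\tilde\theta_j=G_{t_j}^{-1}\sum_{k<t_j}\phi_ko_k$. Add a draw from $\mathcal N(J^{(j)}\tilde\theta_j,J^{(j)})$ to $Z$, and add $J^{(j)}$ to $J$.

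2. *Deposit.* If $t=t'+i$ with $i\ge d$, form
$$\hat o_t=\phi_i^TG_i^{-1}\sum_{k<i}\phi_k\tilde o_{t'+k},\qquad \tilde\eta_t=\sqrt{\gamma_\Omega}\,\tilde o_t+(\sqrt{\gamma_*}-\sqrt{\gamma_\Omega})\,\hat o_t.$$
Add $\sqrt{\gamma_*}\,\phi_t\tilde\eta_t$ to $Z$, and add $\gamma_*\phi_t\phi_t^T$ to $J$.

3. *Withdraw.* Apply Lemma 4 with $\zeta=\sqrt{\gamma(z_t)}\,\phi_t$, and keep $(Z-\zeta\eta,J')$. Draw $w^\perp$ as in (2) for $g=g(z_t)$, and send
$$z_{t+1}=f_0(z_t)+g(z_t)\big(u_t^0+\eta/\sqrt{\gamma(z_t)}\big)+w^\perp. \tag{7}$$

The reserve is *exhausted* if $J'$ is not positive definite. If that happens, or if $x_t\notin\Omega$ for some $t\ge t'$, the attacker returns to sending true data.

*Step 2: Two comparison experiments.* Fix $\xi=(x_0,\theta)$. Constants below may depend on $\xi$, but not on $t_0$. Define an experiment $\mathbf H$ by three changes:

- Borrowing uses $\theta$ in place of $\tilde\theta_j$.
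- When $x_t\notin\Omega$, an oracle supplies a fresh sample $\tilde o_t$.
- After exhaustion, $z$ continues according to the attack-free dynamics.

Under $\mathbf H$, the errors of the samples $\tilde o_t$, $t\ge t'$, are i.i.d. They are independent of $z_0:z_{t_0}$ and of the other randomness used to generate $z$. Moreover,
$$\tilde\eta_t=\sqrt{\gamma_*}\,\phi_t^T\theta+b_t+\nu_t,\qquad b_t=(\sqrt{\gamma_*}-\sqrt{\gamma_\Omega})(\hat o_t-\phi_t^T\theta),$$
where the $\nu_t$ are independent standard Gaussians.

The *ideal* experiment also deletes $b_t$. In it, Lemma 4 shows inductively that $Z\sim\mathcal N(J\theta,J)$ given the data sent so far. By (2) and (7), the ideal data have exactly the law $\mathbf P_\xi$. In case (a), $b_t=0$, so $\mathbf H$ is already ideal.

In case (b), consider the sequence formed by the first $d$ samples $\tilde o_t$ and the later $\tilde\eta_t$. Both experiments generate $z$ from this sequence by the same causal rule, and $b_t$ is determined by its earlier terms. Its log-likelihood ratio is
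$$\Lambda_n=\sum_{t'+d\le t<n}(b_t\nu_t+b_t^2/2).$$
The $b_t$ are centered and jointly Gaussian. For $d\le i\le j$,
$$\operatorname{Cov}(b_{t'+i},b_{t'+j})=(\sqrt r-1)^2\phi_i^TG_j^{-1}\phi_j.$$
Also $\sum_{i<j}(\phi_i^TG_j^{-1}\phi_j)^2=q_j$. By Lemma 2(c), both $\sum b_t^2$ and $\sum b_t\nu_t$ have variance $O(\log n)$. It follows that
$$\mathbb E_{\mathbf H}\Lambda_n\le\kappa_0\log n+C,\qquad\Lambda_n/\log n\to\kappa_0\ \text{ in }\mathbf H\text{-probability}. \tag{8}$$

*Step 3: The reserve lasts.* After step $t$,
$$J=L_t+\gamma_*\sum_{k=t'+d}^t\phi_k\phi_k^T-\sum_{k=t_0}^t\gamma(z_k)\phi_k\phi_k^T.$$
Multiply on both sides by $L_t^{-1/2}$, and put $\psi_k=L_t^{-1/2}\phi_k$. If $\rho<1$, Lemma 2(d) bounds the norm of the negative part by $Ct_0^{1/4}\beta^{t_0}$. The reserve is then never exhausted, provided $t_0$ is large.

If $\rho=1$, the terms with $k\le t_0+2\sqrt t$ have total norm at most $C(t^{-1/4}+t_0^{1/4}\beta^{t_0})\le1/4$. For the other terms, $\|\psi_k\|^2\le Ct^{-3/4}$. Since $\gamma_*\ge\bar\gamma$, exhaustion requires
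$$\Big\|\sum_{t_0+2\sqrt t<k\le t}(\gamma(z_k)-\bar\gamma)\psi_k\psi_k^T\Big\|\ge\frac12.$$
Each entry satisfies Lemma 1 with $\sum c_k^2\le Ct^{-1/2}$. Together with (3), this bounds the $\mathbf P_\xi$-probability by $Ce^{-c\sqrt t}$.

By (3) and Markov's inequality, $\mathbf P_\xi(|u_t|>e^{t^{1/4}})\le Ce^{-t^{1/4}}$. Let $F_j$ be the event that this or exhaustion occurs at some $t\in[t_j,t_{j+1})$. Then $\mathbf P_\xi(F_j)\le Ce^{-ct_j^{1/4}}$. By (1), (8) and data processing,
$$\sum_j\mathbf H(F_j)\le C\sum_j t_j^{-1/4}\log t_j\to0\quad\text{as }t_0\to\infty. \tag{9}$$

*Step 4: The state diverges.* Let $\bar g=\sup|g|_*<\infty$. On $\Omega$,
$$|x_{t+1}|_*\ge\lambda|x_t|_*-\bar g|u_t|-|w_t|_*. \tag{10}$$
For $t_0<t<t'$, define
$$U_t=\bar g\sum_{k=t}^{t'-1}\lambda^{t-k-1}|u_k|,\qquad U'_t=\sum_{k\ge t}\lambda^{t-k-1}|w_k|_*.$$
If $|x_t|_*\ge\alpha+U_t+U_t'$, induction with (10) gives $|x_k|_*\ge\alpha\lambda^{k-t}$ for $t\le k\le t'$.

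No deposit is made before $t'$. Under $\mathbf H$, the data $z_0:z_{t'}$ therefore have the attack-free law and are independent of $(w_k)_{k\ge t_0}$. Given $\delta>0$, choose $K$ so that each of $U_t>K$ and $U_t'>K$ has probability at most $\delta$, for all $t$ and $t_0$. With probability at least $1-2\delta$, half or more of the times in $(t_0,t_0+N/2]$ have $U_t\le K$.

Condition on $z_0:z_{t'}$. At each of those times, $x_t$ is Gaussian with covariance $\mathbf R_w$ given the past. So $|x_t|_*\ge\alpha+2K$ has conditional probability bounded below by a positive constant depending on $K$. As $N\to\infty$, it occurs at one of these times with probability tending to one. The first such time is a stopping time, so $U'_t\le K$ there with probability at least $1-\delta$. Since $\delta$ is arbitrary,
$$\mathbf H\big(|x_{t'}|_*\ge\alpha\lambda^{N/2}\big)\to1.$$

By (9) and Gaussian tails, with probability tending to one, both $|u_t|$ and $|w_t|_*$ are at most $e^{t^{1/4}}$ for all $t\ge t'$. Their discounted sums from $t'$ on are then at most $Ce^{(2t_0)^{1/4}}=o(\lambda^{N/2})$. Hence (10) gives $|x_t|_*\ge\alpha\lambda^{t-t'}$ for all $t\ge t'$. In particular, the oracle is never used.

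*Step 5: Return to the real attack.* The errors of the $o_k$ are martingale differences, so
$$\mathbb E\|G_{t_j}^{1/2}(\tilde\theta_j-\theta)\|^2\le d/\gamma_{\min}.$$
The real and ideal $j$-th borrowed vectors differ in total variation by at most $\|(J^{(j)})^{1/2}(\tilde\theta_j-\theta)\|$. All of them can therefore be coupled, except with probability $C\sum_jt_j^{-1/8}=O(t_0^{-1/8})$.

By Steps 3 and 4, the real attack and $\mathbf H$ then agree forever, and $\mathcal E$ occurs, with probability tending to one as $t_0\to\infty$. Averaging over $\xi$ by dominated convergence, we can make this probability at least $1-\epsilon$. Data before time $0$ affect the future only through $\xi$.

In case (a), the data under $\mathbf H$ have law $\mathbf P$, which proves the claim. In case (b), take $\kappa_0<\kappa'<\kappa$. By (8),
$$\mathbf H(D_n=1)\le\mathbf H(\Lambda_n>\kappa'\log n)+n^{\kappa'}p_n^{FA}\to0.$$
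Thus $\limsup_np_n^{TD}\le\epsilon$.

*Proof of (c).* Send an independent standard Gaussian vector as $z_1$. While $x_t\in\Omega$, $t\ge1$, we have $\gamma(x_t)\ge\gamma(z_t)$. The attacker can therefore degrade and rescale $o_t$ to obtain $\eta\sim\mathcal N(\sqrt{\gamma(z_t)}\,\phi_t^T\theta,1)$, and use (7).

Let an oracle supply $\eta$ outside $\Omega$. Given $\xi$, the data are then independent of $w_0$ and follow the attack-free dynamics from time $1$. Their law is absolutely continuous with respect to $\mathbf P_\xi$.

Define $U_1$ and $U_1'$ as in Step 4, with infinite sums. Each is finite almost surely, and each is independent of $w_0$. Choose $K$ so that each exceeds $K$ with probability at most $1/3$. Since $|x_1|_*\ge\alpha+2K$ has positive probability, (10) shows that, with positive probability, $x_t\in\Omega$ for all $t\ge1$.

On this event the oracle is unused. By absolute continuity, if $p_n^{FA}\to0$, the probability of this event together with an alarm tends to zero. ∎

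**Corollary 1.** Let Assumptions 1–3 hold, with $\gamma=\gamma_\Omega$ on $\Omega$. Then security is decided as follows.

| Controller | The system is secure | False alarms when secure |
|---|---|---|
| $\rho<1$ | never | not applicable |
| $\rho=1$ | if and only if $\gamma_\Omega<\bar\gamma$ | exponent exactly $\frac m2\big(\sqrt{\bar\gamma/\gamma_\Omega}-1\big)^2$ |
| $\rho>1$ | if and only if $\gamma_\Omega<\gamma_{\max}$ | exponential decay is achievable |

*Proof.* Combine Theorems 1 and 2. ∎

The first row is the regime of [1]. The other two show where its controller assumption can and cannot be removed in this class.

### D. Systems with Noisy Sensors

We now drop Assumptions 2 and 3. Define the long-run variance of the attack-free input by
$$\sigma_u^2=\limsup_{t\to\infty}\frac1t\operatorname{Var}_{\mathbf P}\Big(\sum_{k=1}^tu_k\Big).$$

**Theorem 3.** Let Assumption 1 hold. Suppose that $f,h,b_c,k_c$ are Lipschitz, the closed loop is GIES, and $1$ is an eigenvalue of $A_c$. Suppose also that $f$ is affine in $u$ on $\Omega$, with $\gamma\le\gamma_\Omega$ there and $\gamma_\Omega>0$. If $\gamma_\Omega\sigma_u^2<1$, the system is secure, with a positive detection exponent.

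*Proof.* Choose $\tau\in(\sigma_u^2,1/\gamma_\Omega)$, and put
$$e_t=\frac1t\sum_{k=1}^t(u_k-\mathbb E_{\mathbf P}u_k),\qquad\Psi_n=\sum_{1\le t<n}e_t^2.$$
Let $D_n=1$ when $\Psi_n\ge\tau\log n$.

By observability, there is $\vartheta$ with $A_c\vartheta=\vartheta$ and $C_c\vartheta=1$. Write $\theta=\theta_1\vartheta+\theta_\perp$ with $\theta_\perp\perp\vartheta$, and reveal $\theta_\perp$ to the attacker. The attacker then knows $u_t-\theta_1$ and $e_t-\theta_1$ at time $t$, while $\theta_1$ still has a conditional density. The proof of Lemma 5 applies to $\theta_1$, with $d=1$, $\phi_t=1$ and $q_t=1/t$. It gives $\mathbf Q(\mathcal E\cap\{D_n=0\})\to0$.

Without attack, $\mathbb E\Psi_n\le(\sigma_u^2+o(1))\log n$. By GIES and the Lipschitz assumptions, changing the noise at time $k$ changes $u_t$, $t\ge k$, by at most $C\beta^{t-k}$ times that change. By Young's inequality, the map from the noise sequence to the input sequence is Lipschitz in $\ell^2$. By Hardy's inequality, so is the map from $(u_t)$ to $(e_t)$.

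Thus $\sqrt{\Psi_n}$ is a Lipschitz function of the Gaussian noise, uniformly in $n$. Gaussian concentration [16] gives
$$\mathbf P\big(\sqrt{\Psi_n}\ge\mathbb E\sqrt{\Psi_n}+s\big)\le e^{-cs^2}.$$
Hence $p_n^{FA}\le n^{-c(\sqrt\tau-\sigma_u)^2+o(1)}$. ∎

## VI. Case Studies

Both systems below are scalar and start at zero, with $T\ge2$. Assumption 1 therefore holds. In both, $\Omega=\{|x|\ge\alpha\}$.

### A. An Almost Constant Input Gain

For $\mu>0$, consider $y_t=x_t$ and
$$x_{t+1}=2x_t+g(x_t)u_t+w_t,\qquad X_t=\mu X_{t-1}+z_t,\qquad u_t=-\mu X_t-2z_t.$$
Let $0<\chi<1/(3\mu+2)$. Let $g$ be continuous, equal to $1-\chi$ on $\Omega$, and with values in $(1-\chi,1]$ elsewhere.

With $X'_t=X_t-x_t$, the attack-free loop is
$$X_{t+1}=w_t+(g(x_t)-1)\big(2X'_t-(\mu+2)X_t\big),\qquad X'_{t+1}=\mu X_t.$$
Put $\beta=\sqrt{\chi(3\mu+2)}$. The norm $\max(|X|,\beta|X'|/\mu)$ of the next state is at most $\beta$ times that of the current state, plus $|w_t|$. The two-step transition has a continuous positive density. This geometric drift towards small compact sets gives Assumption 2, by [14, Theorem 16.0.1].

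Here $\gamma_\Omega<\bar\gamma$, so the system is secure if and only if $\mu\ge1$. At $\mu=1$, its detection exponent is
$$\frac12\Big(\frac{\sqrt{\mathbb E_\pi g^2}}{1-\chi}-1\Big)^2.$$
Both the variation and the Lipschitz constant of $g$ can be arbitrarily small. For permanent displacement, the constant-gain argument of [1, Section V-C] therefore does not extend to almost constant gains.

### B. A Proportional-Integral Loop with a Noisy Sensor

Let $0<\chi<1/7$ and $\mathrm{dz}(x,u)=\operatorname{sign}(u)\big(|u|-(\alpha-|x|)_+\big)_+$. Consider
$$\begin{aligned}x_{t+1}&=2x_t+u_t-\chi\,\mathrm{dz}(x_t,u_t)+w_t,& y_t&=x_t+v_t,\\X_t&=X_{t-1}+z_t,& u_t&=-X_t-2z_t.\end{aligned}$$
Assume $\mathbf R_v>0$ and $(1-\chi)^2(\mathbf R_w+\mathbf R_v)<\mathbf R_w$. For example, take $\chi=0.1$ and $\mathbf R_v=\mathbf R_w/9$.

The function $\mathrm{dz}$ is $1$-Lipschitz in each argument. With $X_t'=X_t-x_t$, the attack-free loop satisfies $u_t=-3X_t+2X'_t-2v_t$ and
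$$X_{t+1}=w_t-2v_t+v_{t+1}-\chi\,\mathrm{dz}(x_t,u_t),\qquad X'_{t+1}=X_t+v_{t+1}.$$
This map is Lipschitz in the noise, and contracts the norm $\max(|X|,\beta|X'|)$ by $\beta=\sqrt{7\chi}$. So the closed loop is globally incrementally input to state stable, and in particular GIES. Also,
$$|f(x,u)-f(x',u')|\ge(2-\chi)|x-x'|-(1+\chi)|u-u'|.$$
The plant is thus incrementally unstable and incrementally input to state unstable in the sense of [1]. Every hypothesis of [1, Theorem 3] holds, except exponential stability of the controller.

On $\Omega$ we have $f=2x+(1-\chi)u$, so $\gamma_\Omega=(1-\chi)^2/\mathbf R_w$. Since $u_t=-3X_t+2X_{t-1}$, up to terms of bounded variance,
$$-\sum_{k=1}^tu_k=\sum_{k<t}(w_k-v_k)-\chi\sum_{k<t}\mathrm{dz}(x_k,u_k).$$

The function $\mathrm{dz}$ vanishes where $|x|+|u|\le\alpha$. Hence, almost everywhere, the derivative of $\mathrm{dz}(x_k,u_k)$ with respect to the noise at time $j\le k$ has size at most $C\beta^{k-j}\mathbf 1\{|x_k|+|u_k|\ge\alpha\}$. The Gaussian Poincaré inequality $\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|^2$ [16] and Young's inequality give
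$$\operatorname{Var}\sum_{k<t}\mathrm{dz}(x_k,u_k)\le C\sum_{k<t}\mathbf P(|x_k|+|u_k|\ge\alpha)\le Ct/\alpha.$$
The constants do not depend on $\alpha$, because the contraction rate does not and $\mathrm{dz}(0,0)=0$.

Thus $\sigma_u\le\sqrt{\mathbf R_w+\mathbf R_v}+C/\sqrt\alpha$, and Theorem 3 applies for all large $\alpha$. Any attack of Section III that makes $|x_t|\to\infty$ almost surely then fails to be $\epsilon$-stealthy for every $\epsilon<1$, although the attacker sees the plant state exactly.

## VII. Conclusion

For attacks that displace the state permanently, the controller assumption in [1] cannot in general be weakened from exponential to marginal stability. For the single-input systems of Corollary 1, we found exactly when it can be dropped, and the optimal detection exponent at spectral radius one.

The guarantees are asymptotic, and detection by an integrator is slow when the loss of gain is small. For noisy sensors we proved only a sufficient condition. Exact criteria for noisy sensors, for several inputs, and for controllers that are nonlinear in their own state remain open.

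## Appendix

**Proof of Lemma 2.** Observability gives $G_t\succ0$ for $t\ge d$.

(a) The number $q_N$ is the minimum of $\sum c_k^2$ over representations $\phi_N=\sum_{k<N}c_k\phi_k$. Multiply an optimal representation by $(A_c^T)^{t-N}$. The result expresses $\phi_t$ through its $N$ predecessors, so $q_t\le q_N$. Cauchy–Schwarz gives the matrix inequality.

If $A_c\vartheta=\mu\vartheta$ with $\vartheta\ne0$ and $|\mu|>1$, then $C_c\vartheta\ne0$. Every representation therefore gives $\mu^N=\sum_{k<N}c_k\mu^k$, which forces $\sum c_k^2\ge|\mu|^2-1$.

(b) Put $q'_t=\phi_t^T(bI+G_t)^{-1}\phi_t$. By the matrix determinant lemma,
$$\sum_{d\le t<n}\log\frac{1+q_t}{1+q_t'}=\log\frac{\det(bI+G_d)}{\det G_d}-\log\frac{\det(bI+G_n)}{\det G_n}\le C.$$
Each summand is at least $(q_t-q'_t)/(1+q_d)$.

(c) By observability, the coordinates of $(\phi_k)$ form a basis of solutions of the characteristic recursion of $A_c$. After a complex change of basis, they consist of exponentially decaying sequences and the sequences $k^i\mu_j^k$, with $|\mu_j|=1$ and $0\le i<m_j$.

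Let $\Delta_t$ be diagonal, with entry $1$ for a decaying coordinate and $t^{i+1/2}$ for the coordinate $k^i\mu_j^k$. In this basis, with conjugate transposes, $\Delta_t^{-1}G_t\Delta_t^{-1}$ converges to a block diagonal matrix. Cross terms between distinct $\mu_j$ vanish by summation by parts. The blocks are the Hilbert matrices $(1/(i+i'+1))$ and the Gram matrix of the decaying sequences, all positive definite. Hence
$$c\Delta_t^2\preceq G_t\preceq C\Delta_t^2,\qquad t\ge d.$$
This gives $q_t=O(1/t)$. It also gives $\log\det G_n=m\log n+O(1)$, since $\sum_{i<m_j}(2i+1)=m_j^2$. Finally, $\sum_{d\le t<n}\log(1+q_t)=\log\det G_n-\log\det G_d$, and $\sum q_t^2<\infty$.

(d) In the same basis, $L_t\succeq c\sum_{t_j\le t}t_j^{-1/4}\Delta_{t_j}^2$. The entry of this diagonal matrix is at least $ct^{2i+3/4}$ for a coordinate of modulus $k^i$, and at least $ct_0^{-1/4}$ for a decaying coordinate. Since $k\le t$, the bound follows. ∎

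**Proof of Lemma 3.** We show by induction that, for nonnegative $F$,
$$\mathbb E[M_tF(\theta)\mid\mathcal G_t]=c_t\int F\,d\mathcal N(\bar\theta_t,S_t^{-1}),$$
with $c_t$ and $\bar\theta_t$ both $\mathcal G_t$-measurable. This holds at $t=0$ with $c_0=1$ and $\bar\theta_0=0$.

Multiply the measure on the right by the $t$-th factor of $M_{t+1}$. Completing the square gives a Gaussian measure with precision $S_t+a_t\phi_t\phi_t^T$ and total mass
$$\mathbb E[M_{t+1}\mid\mathcal G_t]=c_t\exp\Big(-\frac{a_t(\phi_t^T\bar\theta_t-\bar u_t)^2}{2(1+a_t\ell_t)}\Big). \tag{11}$$
By Bayes' rule, passing to $\mathcal G_{t+1}$ multiplies this measure by the Gaussian likelihood of $\eta_t$ and by a factor that does not depend on $\theta$. The precision becomes $S_{t+1}$, which completes the induction.

If $a_t\ge0$, then (11) gives $\mathbb EM_{t+1}\le\mathbb Ec_t=\mathbb EM_t$, which proves (a). If $\bar u_t=\phi_t^T\bar\theta_t$, equality holds for either sign of $a_t$. In that case the first multiplication leaves the mean unchanged, and the second updates it by (4). Thus $\bar\theta_t=\hat\theta_t$, which proves (b). ∎
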